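\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cpre}{c_{\mathrm{pre}}}
\newcommand{\copt}{c_{\mathrm{opt}}}
\newcommand{\st}[2]{\par\medskip\noindent\textbf{#1.} \emph{#2}\par\medskip}

\begin{document}
\title{Tabled asymmetric numeral systems:\\ the leading term of the compression loss\\ for nonlattice memoryless sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tabled asymmetric numeral system (tANS) with states $l,\dots,bl-1$ exceeds the Shannon entropy by some $\Delta H$ bits per symbol. Duda estimated this loss from above by a multiple of $l^{-2}$. We show that, for every fixed memoryless source with at least one irrational $\log_b p_s$, no table does better than order $l^{-2}$. Moreover, $l^2\Delta H$ converges to a positive limit, both for Duda's precise initialization and for optimal tables. For $b=2$ this covers all non-dyadic sources.

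For almost every source on $n$ symbols we evaluate the first limit: for $b=2$ it equals $(\sum_s 1/p_s+n-2)/(64\ln^2 2)$. For these sources optimal tables have a strictly smaller limit, but the relative gain is $O(\sqrt{\ln n/n})$ if all probabilities are at least a fixed multiple of $1/n$.
\end{abstract}

\section{Introduction}
A symbol of probability $p$ is worth $\lg(1/p)$ bits, where $\lg=\log_2$. A Huffman code has to spend a whole number of bits on it, while arithmetic coding and asymmetric numeral systems carry the fractional part over to later symbols. In tANS \cite{duda} it is carried by a state from $I=\{l,\dots,bl-1\}$, where $b\ge2$ is the base of the output digits. The table size is proportional to $l$, so we would like to know how the loss $\Delta H$ depends on $l$.

Consider an i.i.d.\ source with positive probabilities $p_1,\dots,p_n$, $n\ge2$, and put
\[
S=\sum_s\frac1{p_s},\qquad S_2=\sum_s\frac1{p_s^2},\qquad
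\kappa_b=\frac{1-b^{-2}}{48\ln2\,\ln b}.
\]
For his \emph{precise initialization}, with all $lp_s$ integers, Duda \cite[Section 4.2]{duda} gave the estimate
\begin{equation}\label{old}
\Delta H\le\frac1{l^2\ln4}\sum_s\frac1{p_s}\left(\frac{p_s}{2\min_r p_r}+\frac12\right)^2+O(l^{-3}).
\end{equation}
He observed that it is far from the simulated values and asked for better tables.

Steiner, De Vita and Bezati \cite{steiner} constructed tables for which the divergence underlying (\ref{old}) has the smaller bound $S/(l^2\ln4)+O(l^{-3})$. For the actual output length, Kosolobov \cite{kos} proved a loss $O(n/l)$ on individual sequences, with matching examples in which $n$ is proportional to $l$. Yamamoto and Iwata \cite{yi} proved $O(1/l)$ for optimal tables and a fixed i.i.d.\ source. Numerical optimization of tables is studied in \cite{dy,blanes,piep}.

Here we find the leading term itself. Call the source \emph{nonlattice} if some $\log_b p_s$ is irrational. For $b=2$ this only excludes dyadic sources, which Huffman coding compresses without loss of rate. Indeed, if all $M\lg p_s$ are integers, then $\sum p_s=1$ and the linear independence of $1,2^{1/M},\dots,2^{(M-1)/M}$ over $\mathbb Q$ force all $\lg p_s$ to be integers. Call the source \emph{generic} if $p_1,\dots,p_{n-1}$ are algebraically independent. Almost every source is generic, and generic sources are nonlattice. The \emph{precise tables} below are Duda's when all $lp_s$ are integers, and Section \ref{precise} extends them to all large $l$.

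\medskip\noindent\textbf{Theorem.} {\itshape Fix $b\ge2$ and a nonlattice i.i.d.\ source.
\begin{itemize}
\item[(a)] There is $c=c(p,b)>0$ such that every table, of every size, has $\Delta H\ge c/l^2$.
\item[(b)] As $l\to\infty$, the quantity $l^2\Delta H$ has a finite limit $\cpre$ for precise tables and a finite limit $\copt$ for tables minimizing $\Delta H$.
\item[(c)] If the source is generic, then
\[\cpre=\kappa_b\,(S+n-2).\]
\item[(d)] If the source is generic, then, with $C_b$ depending only on $b$,
\[\kappa_b\left(S-C_b\sqrt{S_2\ln S}\right)\le\copt<\cpre.\]
\end{itemize}}

For $b=2$ and generic sources, the coefficients of $l^{-2}$ compare as follows.
\begin{center}
\begin{tabular}{l|c|l}
 & coefficient & meaning\\ \hline
Duda \cite{duda} & $0.180\sum_s(1+p_s/\min p)^2/p_s$ & upper estimate\\
Steiner et al.\ \cite{steiner} & $0.721\,S$ & upper bound on divergence\\
part (c) & $0.0325\,(S+n-2)$ & limit for precise tables\\
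part (d) & $0.0325\,(S-C_2\sqrt{S_2\ln S})$ & lower bound for all tables
\end{tabular}
\end{center}
As $S\ge n^2$, the third coefficient is at least 19 times smaller than each of the first two. For generic sources with all $p_s\ge\alpha/n$, where $\alpha>0$ is fixed, we have $S\le n^2/\alpha$ and $S_2\le Sn/\alpha$. Hence $\copt/\cpre=1-O(\sqrt{\ln n/n})$. We also evaluate $\cpre$ for a family of rational sources.

We start by writing $\Delta H$ as an average of rounding errors over the range lengths of a finite precision arithmetic coder, of the kind studied by Howard and Vitter \cite{hv}. A numerical agreement between the two kinds of coder was already noticed in \cite[Section 4.3]{duda}. The upper bound $O(l^{-2})$ follows immediately from this formula. The difficulty is that the averaging measure depends on the table, and might concentrate on the few positions with unusual errors.

We exclude this with a contact set argument of Alexandrov--Bakelman--Pucci type. The use of such estimates to get absolutely continuous stationary measures comes from balanced random walks, see Lawler \cite{lawler}. Parabolic versions appear in \cite{kt,dgr}, and Berger and Deuschel \cite{bd} treat degenerate steps by waiting for nondegeneracy to appear. Here every single step is degenerate, and the waiting time has to be bounded arithmetically. The mean rounding error needed in (c) is known from apportionment theory \cite{janson}.

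\section{Basic concepts}
\subsection{Tables}\label{tables}
A \emph{table} consists of positive integers $l_s$ with sum $l$ and a labelling $\overline s$ of $I$ in which $s$ occurs $(b-1)l_s$ times. For $l\le x\le bl$ put
\[
x_s=l_s+\#\{z\in I:\ z<x,\ \overline s(z)=s\},\qquad e_s(x)=x_s-xp_s.
\]
Equivalently, a table is a coordinatewise nondecreasing sequence of positive integer vectors $(x_s)_s$ with $\sum_sx_s=x$, whose last term is $b$ times the first. We call $\max_s|e_s(x)|$ the \emph{discrepancy} at $x$, and write $I_D$ for the set of states with discrepancy at most $D$.

To encode $s$ from state $z$, find $k$ with $z'=\lfloor z/b^k\rfloor\in[l_s,bl_s)$. Output the $k$ removed digits and move to the state $x$ with $\overline s(x)=s$ and $x_s=z'$. If $\overline k$ is the mean of $k$ under a stationary distribution $\pi$ of this encoder, then $\Delta H=\overline k\lg b-\sum_sp_s\lg(1/p_s)$.

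We will sometimes \emph{join} pieces of tables. If vectors at $x$ and $x+K$ have discrepancy at most $D$, and $K\ge2D/\min p$, then the second dominates the first. They can thus be connected by unit steps, with discrepancy at most $D+K$ on the way.

\subsection{Exact formula for $\Delta H$}
Define the \emph{range chain} on $I$: with probability $p_s$ it moves from $x$ to the unique number $b^kx_s\in I$, where $k\ge0$. To relate it to the encoder, put
\[F(r)=\sum_{z\in I}\pi(z)\lceil\log_b(r/z)\rceil\qquad(r>0).\]
Then $F(br)=F(r)+1$, and $F(x)=\pi\{z<x\}$ for $x\in I$. With $k,z'$ as in the encoding of $s$ from $z$,
\[\lceil\log_b(x_s/z)\rceil=-k+\mathbf 1[z'<x_s].\]
The event $z'<x_s$ says exactly that the new state is below $x$. Stationarity of $\pi$ therefore gives $\sum_sp_sF(x_s)=F(x)-\overline k$. The function $g=F-\log_b$ is invariant under multiplication of its argument by $b$, and
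\[g(x)-\sum_sp_sg(x_s)=\overline k-\sum_sp_s\log_b(x/x_s).\]
The left side has mean zero under any stationary distribution $\mu$ of the range chain. Hence, for every choice of $\pi$ and $\mu$,
\begin{equation}\label{exact}
\Delta H=\sum_{x\in I}\mu(x)\sum_sp_s\lg\frac{xp_s}{x_s}.
\end{equation}
In particular $\Delta H$ does not depend on $\pi$. The inner sum is a Kullback--Leibler divergence. For $x\in I_D$ it equals
\begin{equation}\label{taylor}
\frac{\chi(e(x))}{x^2\ln4}+O_{p,D}(l^{-3}),\qquad\text{where}\quad\chi(e)=\sum_s\frac{e_s^2}{p_s}.
\end{equation}
Outside $I_D$ it is at least $(D/bl)^2$ by Pinsker's inequality, so
\begin{equation}\label{tight}
\mu(I\setminus I_D)\le b^2l^2\Delta H/D^2.
\end{equation}

\subsection{Precise initialization}\label{precise}
Merge the progressions $\{(i+\frac12)/p_s:i\ge0\}$ in increasing order. Ties are resolved by a fixed order of symbols, in which we number the alphabet. Let $x_s^\circ$ count the points of symbol $s$ among the first $x$. This is the Sainte-Lagu\"e apportionment of $x$ seats, and it has bounded discrepancy. When all $lp_s$ are integers, $x_s=x_s^\circ$ is exactly Duda's table.

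A sequence of tables with $l\to\infty$ will be called \emph{precise} if its discrepancy is uniformly bounded and $(x_s)=(x_s^\circ)$ at all but $o(l)$ states. Such tables exist for all large $l$: use $x_s^\circ$ up to a bounded distance from the right end, and join it to $(bl_s)$.

The same merging solves a more general problem. Let $\Lambda_s$ be cosets of $\Z$ in $\R$ with $\sum_s\Lambda_s=\Z$. Let the increments $h_s(z+1)-h_s(z)$ of $h_s:\Lambda_s\to\R$ increase strictly from $-\infty$ to $\infty$. A vector minimizes $\sum h_s(z_s)$ for a given sum exactly when no increment already used exceeds an unused one. Sorting all increments, with ties ordered by $s$, and cutting the list at successive places gives the following standard fact.

\st{Lemma 1}{The minimum of $\sum_sh_s(z_s)$ subject to $\sum_sz_s=j$ is convex in $j\in\Z$. The lexicographically largest minimizer is coordinatewise nondecreasing in $j$.}

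For $\Lambda_s=\Z$, $h_s(z)=z^2/p_s$ and $j=x\ge0$, this minimizer is $(x_s^\circ)$.

\section{Stationary distribution of the range chain}
From now on the source is nonlattice. We will show that $\mu$ gives little mass to small sets whenever $l^2\Delta H$ is bounded. Fix $D$. In this section $l$ is large, and constants $C$ depend only on $p,b,D$.

Run the range chain $X_t$ from $X_0=x$. Let $a_t\in\Z^n$ count the symbols used in the first $t$ steps, and put
\[
N_t=a_t-tp,\qquad W_0=x,\qquad W_{t+1}=W_t\frac{(X_t)_s}{p_sX_t}\quad\text{when the next symbol is }s.
\]
Both $N_t$ and $W_t$ are martingales. Writing $p^a=\prod_sp_s^{a_s}$, we have
\begin{equation}\label{state}
X_t\in b^{\Z}\,p^{a_t}W_t.
\end{equation}
Let $\zeta\in\R$ and $\beta\perp p$. Then $\E|\zeta(W_t-x)+\beta\cdot N_t|$ is nondecreasing in $t$, and at $t=1$ it equals $\sum_s|\zeta e_s(x)+p_s\beta_s|$. Thus for $x\in I_D$ and $t\ge1$,
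\begin{equation}\label{slope}
|\beta|\le C\big(|\zeta|+\E|\zeta(W_t-x)+\beta\cdot N_t|\big).
\end{equation}

\subsection{Rigid states}\label{rigid}
We first show that few starting states allow $W_t$ to stay close to an affine function of $N_t$.

We need a nonnegative integer vector $a$, with coordinate sum $\tau$, and a number $\lambda=1+\rho\in b^{\Z}p^a$ such that
\begin{equation}\label{block}
0<\rho<\tfrac14\,81^{-(n+1)},\qquad \Pr(a_{i\tau}=ia)\ge2^{-i}/C\quad(i\ge0).
\end{equation}
Start from $(\lfloor Mp_s\rfloor)_s$ and increase a coordinate with irrational $\log_bp_s$. An increase bounded independently of $M$ achieves the first condition. Then $a-\tau p$ is bounded, so $\tau\,\mathrm{KL}(a/\tau\,\|\,p)=O(1/M)$ is at most half a bit for large $M$. Fix such an $M$. The usual estimate for types gives $\Pr(a_{i\tau}=ia)\ge(i\tau+1)^{-n}2^{-i/2}$, which implies the second condition.

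For $1\le j\le\lceil\lg l\rceil$, call $x\in I_D$ \emph{$j$-rigid} if some $\beta\perp p$ satisfies
\[\E|W_{j\tau}-x-\beta\cdot N_{j\tau}|\le8^{-j}.\]
Then $|\beta|\le C$ by (\ref{slope}), and the same inequality holds at earlier times. By (\ref{block}), for each $0\le i\le j$ some word with counts $ia$ gives
\[|W_{i\tau}-x-i\beta\cdot a|\le C4^{-j}.\]
For this word $b\lambda^iW_{i\tau}\ge l$, so by (\ref{state}) this number is an integer.

Take $d=bx$ for a $j$-rigid $x$, or $d=b(x-x')$ for two $j$-rigid states. In either case there is $|\alpha|\le C$ such that all the numbers
\[\lambda^i(d+i\alpha),\qquad 0\le i\le j,\]
are within $C(\lambda/4)^j$ of integers. Their successive forward differences at $0$ are
\[v_i=\rho^id+i\lambda\rho^{i-1}\alpha,\qquad\text{and}\qquad v_{i+2}-2\rho v_{i+1}+\rho^2v_i=0.\]
For $i\le j$, the number $v_i$ is within $\varepsilon=C(\lambda/2)^j$ of an integer $w_i$.

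Suppose that $|d|\le(2\rho)^{-j}$ and $j$ exceeds a sufficiently large constant. Then $v_{j-1}$, $v_j$ and $\varepsilon$ are small, so $w_{j-1}=w_j=0$. If $w_{i+1}=w_{i+2}=0$, the recurrence gives $|w_i|\le\varepsilon+2\varepsilon/\rho^2<1$. Descending to $i=0$, we get $|d|\le\varepsilon$, hence $d=0$.

So the $j$-rigid states, together with $0$, are at mutual distances exceeding $(2\rho)^{-j}/b$. Their number is at most $Cl(2\rho)^j$, a bound that is trivial for bounded $j$. For $j=\lceil\lg l\rceil$ there are none. Let $j(x)$ be the least $j$ for which $x$ is not $j$-rigid. Our choice of $\rho$ gives $\sum_{x\in I_D}81^{(n+1)j(x)}\le Cl$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{moment}
\sum_{x\in A}9^{(n+1)j(x)}\le C\sqrt{l|A|}\qquad(A\subseteq I_D).
\end{equation}

\subsection{Counting visits to a set}
Fix $A\subseteq I_D$ and a starting state $x_0\in I$. A \emph{node} is a possible value of $(a_t,W_t)$ with $t\le2l^2$. It determines the time and, by (\ref{state}), the state, so the nodes form a finite Markov chain. Let $\mathcal B$ consist of the nodes with
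\[X_t\in A,\qquad t<l^2,\qquad |N_t|\le l,\qquad l/2\le W_t\le2bl.\]
Each state belongs to at most $Cl^{n+1}$ nodes of $\mathcal B$. Indeed, there are that many choices of $a_t$, and then $W_t$ is determined up to a power of $b$.

Let $u(v)$ be the expected number of visits to $\mathcal B$ from node $v$ on, including $v$. Let $U$ be its value at the root, and suppose $U>0$. The martingale
\[\Psi(v)=\E\big(|N_{2l^2}|+|W_{2l^2}-x_0|\ \big|\ v\big)\]
is at most $3bl$ at the root. Put $\gamma=U/(6bl)$. For parameters
\[0<h<U/2,\qquad|\zeta|\le\gamma,\qquad\beta\perp p,\quad|\beta|\le\gamma,\]
which fill an $(n+1)$-dimensional volume at least $U^{n+1}/(Cl^n)$, consider the function on nodes
\[\Gamma=\gamma\Psi+h+\zeta(W-x_0)+\beta\cdot N-u.\]
It is negative at the root and positive at time $2l^2$. Its expected increment from $v$ is $\mathbf 1_{\mathcal B}(v)$.

Assign the parameters to a latest node $v$ with $\Gamma(v)\le0$. All later nodes have $\Gamma>0$, so $v\in\mathcal B$. Let $x$ be its state and $j=j(x)$. After $j\tau$ further steps from $v$, the function $\Gamma$ is positive and has mean at most $j\tau$.

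Now subtract the functions $\Gamma$ of two parameter triples assigned to the same $v$. The terms $\gamma\Psi$ and $u$ cancel. If $(h,\zeta,\beta)$ now denotes the difference of the triples, then for the chain restarted at $x$,
\[\E|h'+\zeta'(W_{j\tau}-x)+\beta\cdot N_{j\tau}|\le2j\tau,\]
where $\zeta'=\zeta W(v)/x$ and $h'=h+\zeta(W(v)-x_0)+\beta\cdot N(v)$. Taking the mean gives $|h'|\le2j\tau$. As $x$ is not $j$-rigid, $|\zeta'|\le4j\tau8^j$. By (\ref{slope}), all of $|h'|,|\zeta'|,|\beta|$ are at most $C9^j$.

The linear map $(h,\zeta,\beta)\mapsto(h',\zeta',\beta)$ has determinant $W(v)/x\ge1/(2b)$. The parameters assigned to $v$ therefore have volume at most $C9^{(n+1)j(x)}$. Summing over $\mathcal B$ and using (\ref{moment}), we get $U^{n+1}/l^n\le Cl^{n+1}\sqrt{l|A|}$, that is,
\begin{equation}\label{visits}
U\le Cl^2(|A|/l)^{1/(2n+2)}.
\end{equation}

Next let $X_0$ have distribution $\mu$, and assume $l^2\Delta H\le B$. For $Z_t=W_t/W_0$, formula (\ref{exact}) gives $\E(Z_t-1-\ln Z_t)=t\Delta H\ln2$. Also $\E|N_t|^2\le t$. By Markov's inequality, the probability that $Z_t\notin[\frac12,2]$ or $|N_t|>l$ is at most $(1+4B)t/l^2$. Counting visits to $A$ before an integer time $T\le l^2$, we obtain
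\[\mu(A)\le C\frac{l^2}{T}\left(\frac{|A|}{l}\right)^{1/(2n+2)}+(1+4B)\frac{T}{l^2}.\]
For an arbitrary $A\subseteq I$, apply this to $A\cap I_D$ and use (\ref{tight}) for the rest. Choosing first $D$ large, then $T/l^2$ small and then $|A|/l$ small proves:

\st{Lemma 2}{For a nonlattice source and $B,\varepsilon>0$ there are $\eta>0$ and $l_0$ with the following property. If a table has $l\ge l_0$ and $l^2\Delta H\le B$, then every stationary distribution of its range chain satisfies $\mu(A)\le\varepsilon$ whenever $|A|\le\eta l$.}

\subsection{Lower bound for $\Delta H$}
Take $\eta,l_0$ for $B=1$ and $\varepsilon=\frac12$, and fix an integer $M\ge\max(l_0,b/\eta)$. Given any table, multiply each $l_s$ by $M$ and repeat each label $M$ times. The new table has $(Mx)_s=Mx_s$, so its range chain contains a copy of the old one on the multiples of $M$. It thus has a stationary distribution supported on at most $\eta Ml$ states, and by (\ref{exact}) it has the same loss. Lemma 2 forces $(Ml)^2\Delta H>1$. This proves \textbf{part (a)}.

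\section{The limit of large tables}
\subsection{Phases}
The available rounding errors at $x$ depend on the fractional parts of $xp_s$, those one step later also on $xp_sp_r$, and so on. We will keep all these phases at once.

Let $\T=\R/\Z$, and let $R=\Z[p_1,\dots,p_n]\subset\R$ with the discrete topology. Define compact metrizable groups
\[\Sigma=\mathrm{Hom}(R,\T),\qquad G=\{\omega\in\Sigma:\omega(1)=0\}.\]
A real $u$ gives $\iota u\in\Sigma$ by $(\iota u)(r)=ur\bmod1$. An element $g\in R$ acts by $(g\omega)(r)=\omega(gr)$. The character group of $G$ is $R/\Z$, and no nontrivial character vanishes at $\iota1$. Translation by $\iota1$ is therefore uniquely ergodic on $G$.

Let $\Omega=\T\times G$, with Haar measure $m$. We write its points as $\xi=(y,\omega)$ with $y\in[0,1)$. A vector $e\in\R^n$ is \emph{admissible} at $\xi$ if $\sum_se_s=0$ and $e_s+\omega(p_s)=0$ in $\T$ for all $s$. Admissible pairs form a closed set. Define transitions and a cost by
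\[
\Phi_s(\xi,e)=\big(y_s,\ b^{k_s}(p_s\omega+\iota e_s)\big),\qquad
f(\xi,e)=q(y)\chi(e),\quad q(y)=\frac{b^{-2y}}{\ln4},
\]
where the integer $k_s\ge0$ is such that $y_s=y+\log_bp_s+k_s\in[0,1)$.

Let $e^\circ(\omega)$ be the lexicographically largest admissible minimizer of $\chi$. It is bounded. We have
\begin{equation}\label{square}
\chi(e+jp)=\chi(e)+j^2\qquad\text{if }\textstyle\sum_se_s=0.
\end{equation}
So by Lemma 1 the map $j\mapsto e^\circ(\omega+\iota j)+jp$ is nondecreasing on $\Z$, and $e_s^\circ(\iota x)=x_s^\circ-xp_s$. Put
\[f^\circ(\xi)=f(\xi,e^\circ(\omega)),\qquad Pv(\xi)=\sum_sp_sv(\Phi_s(\xi,e^\circ(\omega))).\]

We need to know that the transitions avoid null sets. The bijection $(\omega,u)\mapsto\omega+\iota u$ from $G\times[0,1)$ to $\Sigma$ carries product measure to Haar measure. Hence an $\iota\R$-invariant Borel set is null in $\Sigma$ exactly when its intersection with $G$ is null in $G$. If $E\subset G$ is null, then $E+\iota\R$ is such a set. So is its preimage under multiplication by $b^kp_s$, because this endomorphism is dual to an injective one and thus preserves Haar measure. With Fubini's theorem, this gives (i) below.

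Next suppose that a bounded Borel function $v$ satisfies
\begin{equation}\label{inv}
v(y,\omega+\iota1)=v(y,\omega),\qquad v\le Pv.
\end{equation}
By ergodicity $v=g(y)$ a.e., and by (i) we have $g(y)\le\sum_sp_sg(y+\log_bp_s)$ a.e. Both sides have the same integral, so they are equal a.e. For a nonlattice source $\sum_sp_s\exp(2\pi ik\log_bp_s)\ne1$ for all integers $k\ne0$. The corresponding Fourier coefficients of $g$ therefore vanish.

\st{Lemma 3}{(i) If $E\subset\Omega$ is null, then for almost every $\xi$ no admissible $e$ and no $s$ give $\Phi_s(\xi,e)\in E$. (ii) A bounded Borel function satisfying (\ref{inv}) is constant almost everywhere.}

\subsection{Equilibria}
An \emph{equilibrium} is a probability measure $\nu$ on admissible pairs whose $\xi$-marginal is absolutely continuous with respect to $m$, and which satisfies
\begin{equation}\label{stat}
\int\varphi(\xi)\,d\nu=\int\sum_sp_s\varphi(\Phi_s(\xi,e))\,d\nu
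\end{equation}
for all continuous, and hence all bounded Borel, functions $\varphi$.

Consider tables with $l\to\infty$ and $l^2\Delta H\le B$. Put $\xi(x)=(\log_b(x/l),\iota x)$, and let $\nu_l$ be the law of the admissible pair $(\xi(x),e(x))$ under $\mu$. By (\ref{tight}), a subsequence converges weakly to some $\nu$.

By unique ergodicity, every closed $K\subset\Omega$ satisfies
\[\limsup l^{-1}\#\{x\in I:\xi(x)\in K\}\le(b\ln b)\,m(K).\]
Apply this to closed neighbourhoods of compact sets, and use Lemma 2 and inner regularity. For each $\varepsilon>0$ we get $\eta'>0$, depending only on $p,b,B,\varepsilon$, such that
\begin{equation}\label{ac}
m(E)<\eta'\quad\Longrightarrow\quad\nu(\xi\in E)\le\varepsilon.
\end{equation}

Let $x'$ be the successor of $x\in I_D$ under $s$. Then $\xi(x')$ and $\Phi_s(\xi(x),e(x))$ have the same second coordinate, and their first coordinates differ by $O_D(1/l)$. The only exceptions are the $O_D(1)$ states with $y_s$ within $O_D(1/l)$ of $0$ or $1$, whose mass tends to zero by Lemma 2. The maps $\Phi_s$ and $f$ are continuous except at finitely many values of $y$, which are $\nu$-null. Passing to the limit in the stationarity of $\mu$, and letting $D\to\infty$ with (\ref{tight}), gives (\ref{stat}). In the same way we can pass to the limit in (\ref{exact}), using (\ref{taylor}) and the nonnegativity of the divergence.

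\st{Lemma 4}{Any sequence of tables with $l\to\infty$ and $l^2\Delta H\le B$ has a subsequence along which $\nu_l$ tends to an equilibrium $\nu$ satisfying (\ref{ac}). Along it $\liminf l^2\Delta H\ge\int f\,d\nu$. If the discrepancy is uniformly bounded, then $l^2\Delta H\to\int f\,d\nu$.}

We will also use Hopf's ergodic theorem. If a Markov kernel $K$ has a stationary probability and $g$ is integrable, then the Ces\`aro means of $K^tg$, and hence the Abel means, converge almost everywhere to a function with the same integral as $g$.

\subsection{Precise tables}\label{limpre}
Put $v=\limsup_t\frac1t\sum_{i<t}P^if^\circ$. Then $v\le Pv$. To check the other condition in (\ref{inv}), run two copies of $P$, from $(y,\omega)$ and $(y,\omega+\iota1)$, with the same symbols.

Suppose their phases differ by $\iota d$ for an integer $d\ge0$. The numbers
\[d_s=dp_s+e_s^\circ(\omega+\iota d)-e_s^\circ(\omega)\]
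are nonnegative integers with sum $d$, and symbol $s$ changes $d$ to $b^{k_s}d_s$. It therefore changes $db^{-y}$ to $d_sb^{-y}/p_s$. So $db^{-y}$ is a nonnegative martingale, and it has a finite limit $L$ almost surely. The distance of $Lb^y$ from the integers then tends to zero. But the trajectory of $y$ is almost surely dense, because a symbol with irrational logarithm occurs in arbitrarily long runs. Thus $L=0$, and the two copies eventually coincide. This gives (\ref{inv}), so $v$ equals a constant $\cpre$ a.e.

The function $e^\circ$ is continuous a.e. Indeed, it depends only on $\theta=(\omega(p_s))_s$, which is uniform on a closed subgroup of $\T^n$. Locally this subgroup is an affine space, and there are finitely many candidates $e=z-\theta$ with $z\in\Z^n$. Differences of their costs are affine in $\theta$, so each vanishes either identically or on a closed null set. Outside these null sets the selected $z$ is locally constant.

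For precise tables $l^2\Delta H$ is bounded by (\ref{taylor}), and the $o(l)$ modified states have vanishing mass by Lemma 2. Every limit $\nu$ from Lemma 4 is therefore carried by the graph of $e^\circ$, and its marginal is stationary for $P$. Hopf's theorem gives $\int f\,d\nu=\int v\,d\nu=\cpre$. As this holds for every subsequential limit, $l^2\Delta H\to\cpre$.

\subsection{Optimal tables}
We now treat $e$ as a control and use the vanishing discount method. For $0<\delta<1$ let
\[\mathcal LV(\xi)=\min_{e\text{ admissible}}\Big[f(\xi,e)+\delta\sum_sp_sV(\Phi_s(\xi,e))\Big].\]
The iterates of this contraction, started from $0$, converge uniformly to a fixed point $V_\delta$. The function $v_\delta=(1-\delta)V_\delta$ takes values in $[0,B_0]$, where $B_0=\sup f^\circ$. All minimizers are thus bounded in terms of $\delta$. Let $Y\subset\T$ be the countable group generated by the numbers $\log_bp_s$. By induction each iterate, and hence $V_\delta$, is continuous at all points with $y\notin Y$.

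Suppose that $j\mapsto V(y,\omega+\iota j)+q(y)j^2$ is convex on $\Z$ for all $(y,\omega)$, as it is for $V=0$. Substituting $z=e+jp$ and using (\ref{square}), we get
\[\mathcal LV(y,\omega+\iota j)+q(y)j^2=\min\Big\{\sum_sh_s(z_s):\ z_s\in-\omega(p_s)+\Z,\ \sum_sz_s=j\Big\},\]
where
\[h_s(z)=(1-\delta)\frac{q(y)z^2}{p_s}+\delta p_s\Big[q(y_s)(b^{k_s}z)^2+V\big(y_s,b^{k_s}(p_s\omega+\iota z)\big)\Big].\]
The bracket is convex by assumption, so Lemma 1 applies. Thus $\mathcal L$ preserves the convexity property, and $V_\delta$ has it. Lemma 1 also shows that, for the lexicographically largest minimizer $e^\delta$ in $\mathcal LV_\delta$,
\begin{equation}\label{mono}
j\mapsto e^\delta(y,\omega+\iota j)+jp\quad\text{is nondecreasing.}
\end{equation}

Convexity gives, for every $j\ge1$,
\[v_\delta(y,\omega\pm\iota1)-v_\delta(y,\omega)\le B_0/j+(1-\delta)q(y)j.\]
Let $\delta\to1$ along a fixed sequence. Then $v=\limsup v_\delta$ is invariant under $\iota1$. Using $e^\circ$ in the minimum shows that $v\le Pv$. By Lemma 3, $v$ equals a constant $\copt$ a.e.

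\medskip\noindent\textbf{Lower bound.} Let $\nu$ be an equilibrium of finite cost. Let $P_\nu$ be the kernel which draws $e$ from its conditional law given $\xi$, draws $s$ from $p$, and applies $\Phi_s$. Put $\overline f=\E_\nu(f\mid\xi)$. Then $V_\delta\le\overline f+\delta P_\nu V_\delta$, and so $v_\delta\le(1-\delta)\sum_t\delta^tP_\nu^t\overline f$, $\nu$-a.e. Hopf's theorem and absolute continuity give
\begin{equation}\label{var}
\copt\le\int f\,d\nu.
\end{equation}
By Lemma 4, $\liminf l^2\min\Delta H\ge\copt$.

\medskip\noindent\textbf{Construction.} Fix $\delta$ and cut $I$ into blocks of length about $\sqrt l$. On the block starting at $x'$ set
\[x_s=xp_s+e_s^\delta\big(\log_b(x'/l),\iota x\big).\]
These integer vectors are nondecreasing within a block by (\ref{mono}). Join consecutive blocks, and join the last one to $(bl_s)$, as in Section \ref{tables}. This changes $O_\delta(\sqrt l)$ positions and gives tables of bounded discrepancy.

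Let $\nu$ be any limit of these tables from Lemma 4. The changed positions have vanishing mass, and $V_\delta$ is continuous for $y\notin Y$. So for $\nu$-almost every pair, $e$ attains the minimum in $\mathcal LV_\delta(\xi)$. By (\ref{stat}), along the subsequence,
\[\lim l^2\Delta H=\int f\,d\nu=\int v_\delta\,d\nu\le B_0.\]
Consequently (\ref{ac}) holds with $B=B_0+1$, independently of $\delta$. For each $\varepsilon>0$ we have $m\{v_\delta>\copt+\varepsilon\}\to0$ as $\delta\to1$. For $\delta$ close to $1$ the last integral is therefore at most $\copt+\varepsilon+\varepsilon B_0$. Hence $l^2\min\Delta H\to\copt$, which completes \textbf{part (b)}.

\section{Evaluating the constants}
\subsection{The constant of the precise initialization}\label{fresh}
For many sources each step brings new independent phases. Suppose that a subgroup $R'\supseteq\Z$ of $R$ and an element $g\in R$ satisfy
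\begin{equation}\label{new}
gr\notin R'\qquad\text{for all }r\in R\setminus\Z.
\end{equation}
Let $\omega$ be uniform on $G$, and let $\omega'=g\omega+\iota u\in G$, where $u$ is a function of $\omega|_{R'}$. Conditionally on $\omega|_{R'}$, every nontrivial character of $\omega'$ has mean zero by (\ref{new}). So \emph{$\omega'$ is uniform and independent of $\omega|_{R'}$}.

For a generic source, $R$ is a polynomial ring in $p_1,\dots,p_{n-1}$. Let $R_d$ consist of the polynomials of degree at most $d$. Condition (\ref{new}) holds for $R'=R_d$ and any $g$ of degree $d$. Taking $R'=R_1=\sum_s\Z p_s$ and $g=b^{k_s}p_s$, we see that $m$ itself is stationary for $P$. Section \ref{limpre}, Hopf's theorem and unique ergodicity now give
\begin{equation}\label{mean}
\cpre=\int f^\circ dm=12\kappa_b\lim_{M\to\infty}\frac1M\sum_{x=1}^M\sum_s\frac{(x_s^\circ-xp_s)^2}{p_s},
\end{equation}
since $\int_0^1q(y)\,dy=12\kappa_b$.

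Janson \cite[Theorem 3.4 and Corollary 3.8]{janson} proved the following. If $p_1,\dots,p_n$ are linearly independent over $\mathbb Q$ and $x$ is uniform on $\{1,\dots,M\}$, then the mean and variance of $x_s^\circ-xp_s$ tend to $0$ and $(1+(n-2)p_s^2)/12$. Substitution in (\ref{mean}) proves \textbf{part (c)}.

Formula (\ref{mean}) also holds for rational sources with a common denominator $Q$ coprime to $b$ and to all the numerators $Qp_s$. In that case $R=\Z[1/Q]$, and (\ref{new}) holds for $R'=Q^{-1}\Z$ and $g=b^{k_s}p_s$. The limit in (\ref{mean}) is then a finite average over $x=1,\dots,Q$.

\medskip\noindent\textbf{Example:} For $p=(1,1,1)/3$ and $b=2$ the three inner sums are $2,2,0$, so $\cpre=1/(4\ln^22)\approx0.520$. For $l=6$ the range chain has $\mu(6)=2/5$, $\mu(8)=3/5$, and (\ref{exact}) gives $l^2\Delta H=36(8/5-\lg3)\approx0.541$.

\subsection{How much other tables can gain}
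Let the source be generic. A table can steer the chain towards favourable phases. We bound the gain by the entropy of this steering.

By Lemma 4 and (\ref{var}), some equilibrium $\nu$ has cost $\copt$. Its $y$-marginal is uniform, by the Fourier argument used for Lemma 3. With $\|\cdot\|$ denoting the distance to the integers, put
\[\phi(y,\omega)=b^{-2y}\Big(\frac S{12}-\sum_s\frac{\|\omega(p_s)\|^2}{p_s}\Big).\]
Admissible vectors have $|e_s|\ge\|\omega(p_s)\|$, so
\begin{equation}\label{gain}
\copt\ge\kappa_bS-\E_\nu\phi/\ln4.
\end{equation}
For uniform $\omega$, all the $\omega(p_s)$ are uniform and the first $n-1$ are independent. Separate the last one by Cauchy--Schwarz and apply Hoeffding's lemma to summands with ranges $1/(4p_s)$. For every $y$ and $\sigma>0$ this gives
\begin{equation}\label{mgf}
\int_G\exp(\sigma\phi(y,\omega))\,d\omega\le\exp(\sigma^2S_2/64).
\end{equation}

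Consider the stationary chain $(\xi_t,e_t,s_t)$ defined by $\nu$, with $\xi_{t+1}=\Phi_{s_t}(\xi_t,e_t)$. Its symbol sequence is i.i.d.\ and independent of $\xi_0$. Let $j_t=\lfloor(e_t)_{s_t}+\frac12\rfloor$. Denote the law of $j_t$ by $w$ and its entropy in nats by $h$. We have
\[\E j_t^2\le4\E_\nu\chi(e)\le4b^2\ln4\cdot\cpre=O_b(S).\]
An integer variable of second moment $O_b(S)$ has entropy $O_b(\ln S)$, as $S\ge4$. So $h=O_b(\ln S)$.

The triple $(\xi_t,s_t,j_t)$ determines $(e_t)_{s_t}$, and hence $\xi_{t+1}$. Given $\xi_0$ and the symbols, let $\xi_r^{\mathbf i}$ be the trajectory obtained by using fixed integers $\mathbf i=(i_0,\dots,i_{t-1})$ in place of the $j_r$. Define
\[M_t=\sum_{\mathbf i\in\Z^t}\ \prod_{r<t}w(i_r)\exp\big(\sigma\phi(\xi_r^{\mathbf i})-\sigma^2S_2/64\big).\]
Suppose first that $\xi_0$ has law $m$, and fix $y_0$, the symbols and $\mathbf i$. By Section \ref{fresh}, the vectors $(\omega_r^{\mathbf i}(p_s))_s$ for different $r$ are independent, and each $\omega_r^{\mathbf i}$ is uniform. So (\ref{mgf}) gives $\E M_t\le1$. By Borel--Cantelli, almost surely $M_t\le t^2$ for all large $t$.

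By absolute continuity, the last statement also holds for the stationary chain. Keep only the term $\mathbf i=(j_r)$, take logarithms, divide by $t$ and apply Birkhoff's theorem. We get
\[\sigma\E_\nu\phi\le h+\sigma^2S_2/64.\]
Optimizing over $\sigma$ gives $\E_\nu\phi\le\frac14\sqrt{hS_2}$. With (\ref{gain}), this is the \textbf{lower bound in part (d)}.

\subsection{Looking one step ahead}
It remains to show that for a generic source some gain is possible. Draw $\xi$ from $m$, take the lexicographically largest admissible minimizer of
\[f_2(\xi,e)=f(\xi,e)+\sum_sp_sf^\circ(\Phi_s(\xi,e)),\]
and use $e^\circ$ in the following step. Given $y$ and the symbols, both choices depend only on $\omega|_{R_2}$. By (\ref{new}) with $R'=R_2$, the law after these two steps is again $m$. The average of the laws of the two successive pairs is thus an equilibrium, its absolute continuity coming from Lemma 3(i). So
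\[\copt\le\frac12\int\min_ef_2(\xi,e)\,dm,\qquad\text{while}\qquad\cpre=\frac12\int f_2(\xi,e^\circ(\omega))\,dm.\]
It suffices to find a nonempty open set on which $e^\circ$ does not minimize $f_2$.

Fix $y\notin Y$, and consider phases with $(\omega(p_s))_s=(\frac12,\frac12,0,\dots,0)$. The only minimizers of $\chi$ there are $e=(-\frac12,\frac12,0,\dots,0)$ and $-e$. Suppose that $f_2(\xi,e)\ne f_2(\xi,-e)$ for one such $\omega$. A small perturbation of $\omega(p_1)$ and $\omega(p_2)$ in opposite directions makes the continuation of the worse vector the unique minimizer of $\chi$. Continuity then gives the open set.

To find such an $\omega$, note that the values $\omega(p_sp_r)$ with $s<r$ can be chosen freely, since these products and the $p_s$ form a basis of $R_2$. Write $\chi^\circ(\theta)$ for the minimum of $\chi$ at phases $\theta$. It is continuous on the torus $\sum_s\theta_s=0$ and vanishes only at $0$. With $\theta^s=\big(b^{k_s}(\omega(p_sp_r)+e_sp_r)\big)_r$,
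\begin{equation}\label{diff}
f_2(\xi,e)-f_2(\xi,-e)=\sum_{s=1,2}p_sq(y_s)\big[\chi^\circ(\theta^s)-\chi^\circ(\theta^s-2e_sb^{k_s}p)\big].
\end{equation}
\begin{itemize}
\item For $n=2$ we have $\chi^\circ(\theta)=\|\theta_1\|^2/(p_1p_2)$. As a function of $\omega(p_1p_2)$, the value $f_2(\xi,e)$ has corners. They are all concave, so they cannot cancel, and they lie in $-p_1/2+\mathbb Q$. The corners of $f_2(\xi,-e)$ lie in the disjoint set $p_1/2+\mathbb Q$. The two functions therefore differ.
\item For $n\ge3$ the vector $\theta^1$ ranges over the whole torus. By changing $\omega(p_1p_3)$ we can shift it by $z=(-\frac12,0,\frac12,0,\dots,0)$ while keeping $\theta^2$ fixed. If (\ref{diff}) vanished identically, then $\chi^\circ(\theta+z)-\chi^\circ(\theta)$ would be invariant under translation by $b^{k_1}p$. This translation has dense orbits, so the function would be constant. But it has mean zero and is positive at $\theta=0$.
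\end{itemize}
Hence $\copt<\cpre$, which completes \textbf{part (d)}.

\section{Conclusions}
For a fixed nonlattice memoryless source, the estimate (\ref{old}) can be replaced by an asymptotic equality. The consequences for table design are:
\begin{itemize}
\item doubling $l$ asymptotically divides the loss by four, for both precise and optimal tables,
\item for generic sources and $b=2$, precise tables need about $0.18\sqrt{(S+n-2)/\Delta H}$ states as $\Delta H\to0$,
\item for generic sources a better constant is always available, but the relative gain tends to zero when $S_2\ln S/S^2$ does.
\end{itemize}
The limitations are:
\begin{itemize}
\item the source is fixed while $l$ grows, and we have no rate of convergence, so the formulas are not established for tables only a few times larger than the alphabet,
\item we have no closed form for $\copt$, nor for $\cpre$ outside the two families of Section \ref{fresh}.
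\end{itemize}
It remains open whether $\copt/\cpre\to1$ for generic sources whenever $S\to\infty$, and what the corresponding constants are for sources with memory.

\end{document}
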